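\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,dsfont}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}

\title{On the minimal Bayes risk of nonparametric bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the first-order asymptotics of the minimal Bayes risk of a multi-armed bandit whose reward distributions are drawn from independent Dirichlet processes. The result holds for all non-degenerate base measures with a finite mean. The risk is the sum of two explicit terms. The first extends Lai's $\log^2T$ law from exponential families to this infinite-dimensional model. The second is the price of ruling out large rewards that have never been observed. It is negligible exactly when the right tail of the base measure is lighter than every exponential, and it is polynomial in $T$ for Pareto tails. An index policy of empirical Bernstein type attains the sum. For Gaussian and other Weibull-type base measures, we also obtain a sharp replacement for the Lai--Robbins bound, whose constant is infinite in this model.
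\end{abstract}

\section{Introduction}

An agent faces $K\ge2$ unknown probability distributions $\mathbf P=(P_1,\dots,P_K)$ on the real line, called arms, with means $\mu_1,\dots,\mu_K$. In each of $T$ rounds it selects an arm and earns an independent sample from it. Its strategy $\cA$ may use the past rewards, the horizon $T$ and external randomness. Let $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$, and let $N_a$ be the total number of draws of arm $a$. The \emph{regret} of $\cA$ and its \emph{Bayes risk} under a prior $\Pi$ are
\[
\mathrm R_{\mathbf P}(T,\cA)=\sum_{a=1}^K\Delta_a\,\bE_{\mathbf P}[N_a],
\qquad
\cR(T,\cA)=\int \mathrm R_{\mathbf P}(T,\cA)\,d\Pi(\mathbf P).
\]
This paper studies the minimal Bayes risk $\cR^*(T)=\inf_\cA\cR(T,\cA)$.

Both criteria are well understood in one-parameter exponential families. Lai and Robbins \cite{LR85} showed that the best achievable regret is an explicit multiple of $\log T$, and Lai \cite{Lai87} that $\cR^*(T)$ is asymptotically an explicit multiple of $\log^2T$. Kaufmann \cite{Kau18} removed a compactness assumption from Lai's lower bound. Using two-sided bounds on posterior tails, she also proved that Bayes-UCB has optimal regret, and she related the exploration rate $\log(T/N_a)$ of kl-UCB-H$^+$ to the Bayesian problem. Finite-time bounds of order $\log^2T$ are now available in several parametric models \cite{Ats23}.

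The frequentist theory extends to nonparametric classes with a known bound on the rewards \cite{BK96,HT10,CGMMS13} or on one of their moments \cite{AJK21}. Without such a bound it gives no finite answer. Any arm can be made optimal by placing a tiny mass far to the right, at an arbitrarily small cost in Kullback--Leibler divergence. The Lai--Robbins constant is then infinite; see also \cite{ANKJ21}.

The Bayesian question remains well posed, and the standard prior on an unknown distribution is the Dirichlet process \cite{Fer73}. Dirichlet process bandits were introduced by Clayton and Berry \cite{CB85}, and structural properties of their optimal strategies are given in \cite{CB85,Cha94,Yu11}. Dirichlet weights also underlie the algorithms of \cite{RH20,BSM21} and the deviation bounds of \cite{BMNTV23}. Posterior sampling with a Dirichlet process prior is analyzed in \cite{VM25}, with a Bayes risk bound of order $\sqrt T$. As far as we know, even the order of $\cR^*(T)$ has not been determined for unbounded rewards.

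Our main result gives its first-order asymptotics, with the exact constants. Suppose for simplicity that all arms have the same base measure $\alpha$, with total mass $M$ and mean $m$. Then
\begin{equation}\label{eq:intro}
\cR^*(T)\ \sim\ \frac M2\big(\bE[\mu^*]-m\big)\log^2T\ +\ \sum_{a=1}^K\bE\big[\Phi(T\Delta_a)\big],
\end{equation}
where
\begin{equation}\label{eq:Phi}
\Phi(t)=\inf_{s>0}\Big\{s+t\int_s^\infty\frac{q(y)}{y^2}\,dy\Big\},
\qquad q(s)=\int_{x>0}x\,e^{-s/x}\,\alpha(dx).
\end{equation}
We only assume that $\alpha$ has a finite mean and is not a point mass. The first term in \eqref{eq:intro} is the cost of separating nearly tied arms. The second is paid on arms that look clearly suboptimal. For a tail $\alpha(x,\infty)\approx e^{-x^\beta}$ it is of order $(K-1)\log^{1+1/\beta}T$, so that a phase transition occurs at exponential tails. For a tail $x^{-p}$ it is of order $T^{1/(p+1)}$.

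As in \cite{Kau18}, the analysis rests on upper and lower bounds on posterior tails. Here the posterior has a nearly Gaussian part, due to the observed rewards, and a jump part, due to the unobserved ones. The upper bound on its tail leads to an index policy. The lower bound is applied along each sample path, and replaces the usual comparison between two bandit models.

Section~\ref{sec:model} describes the model. Section~\ref{sec:main} presents the algorithm and proves the main theorem. Section~\ref{sec:freq} turns to the frequentist regret. The technical lemmas are proved in the appendix.

\paragraph{Notation} We write $L=\log T$ and $u=\exp(-L^{1/4})$. The symbols $\bP$ and $\bE$ refer to the joint law of the arms and the rewards, and $\bE[X;\cE]=\bE[X\ind_\cE]$. When a single arm is considered we drop its label. It has distribution $P$, mean $\mu$, variance $\sigma^2$ and successive rewards $Y_1,Y_2,\dots$, and $\bE_P$ is the expectation given $P$. We set $\cF_n=\sigma(Y_1,\dots,Y_n)$ and
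\[
\bar Y_n=\frac1n\sum_{i\le n}Y_i,\quad S_n=n(\bar Y_n-\mu),\quad V_n=\sum_{i\le n}(Y_i-\bar Y_n)^2,\quad B_n=\max_{i\le n}|Y_i|.
\]
The letter $C$ denotes constants that depend only on $K$ and on the priors. The notation $o(\cdot)$ refers to $T\to\infty$, the tuning parameters $\eps$ and $\eta$ being fixed. Inequalities involving $T$ are claimed for $T$ large enough.

\section{Dirichlet process bandit models}\label{sec:model}

\subsection{The prior}

The arms are independent, and $P_a$ is a Dirichlet process with base measure $\alpha_a$. We write $M_a=\alpha_a(\R)$ and $m_a=M_a^{-1}\int x\,d\alpha_a=\bE[\mu_a]$.

\begin{assumption}\label{ass}
Each $\alpha_a$ is a finite measure on $\R$ that is not concentrated at one point and satisfies $\int|x|\,d\alpha_a<\infty$.
\end{assumption}

This assumption is in force throughout. Without the last condition the rewards would not be integrable under the prior. Base measures on $\{0,1\}$ give Bernoulli arms with Beta priors.

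We use three classical descriptions of a Dirichlet process $P$ with base measure $\alpha$ (see \cite[Chapter 4]{GV17}).
\begin{enumerate}
\item[(D1)] $P=G/G(\R)$, where $G$ is a gamma process: $G=\sum w\delta_x$, the sum being over the points $(x,w)$ of a Poisson process with intensity $\alpha(dx)w^{-1}e^{-w}dw$. Moreover $P$ is independent of $G(\R)$. For a Borel set $A$, $P(A)$ is $\mathrm{Beta}(\alpha(A),\alpha(A^c))$ and is independent of the pair $P(\cdot|A)$, $P(\cdot|A^c)$.
\item[(D2)] Given $\cF_n$, $P$ is a Dirichlet process with base measure $\alpha+\sum_{i\le n}\delta_{Y_i}$. Thus $Y_{n+1}$ is a fresh draw from $\alpha/M$ with probability $M/(M+n)$, and repeats an earlier value otherwise.
\item[(D3)] $P=\sum_jw_j\delta_{X_j}$ with $w_j=W_j\prod_{i<j}(1-W_i)$, for independent variables $X_j\sim\alpha/M$ and $W_j\sim\mathrm{Beta}(1,M)$. The pair $(Y_1,P)$ has the law of $(X_1,P)$.
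\end{enumerate}

The prior expectation of $\sigma^2$ may be infinite. We therefore use a truncated version of $\sigma^2/g$, defined for $g>0$ by
\[
\kappa(g)=\bE_P\min\big\{(Y_1-\mu)^2/g,\ T|Y_1-\mu|\big\}.
\]
It is non-increasing, and satisfies $\kappa(g)\le\sigma^2/g$ and $\kappa(g/2)\le2\kappa(g)$.

\begin{lemma}\label{lem:prior}
\begin{enumerate}
\item[(i)] $\sigma>0$ a.s.\ and $\bE[\sigma]<\infty$. If $\int|x|^kd\alpha<\infty$, then $\int e^{|x|^k}dP<\infty$ a.s.
\item[(ii)] $\bE[B_T]=o(L)$.
\item[(iii)] There is $c>0$ such that $\bP(|\mu-\lambda|\le y)\le Cy^c$ for all $\lambda\in\R$ and $y>0$.
\item[(iv)] Uniformly in $\lambda\in\R$, with $g=|\mu-\lambda|$, one has $\bE[\kappa(g)]\le CL$ and $\bE[\kappa(g);g>u]=o(L)$.
\end{enumerate}
\end{lemma}

The density of $\mu$ may be unbounded, but it becomes bounded once weighted by the variance. This gives the constant in front of $\log^2T$.

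\begin{lemma}\label{lem:ties}
The mean $\mu$ has a density. Let $\lambda$ be a random variable with a density, independent of the arm, and let $\cE$ be an event determined by $P$ and $(Y_i)$. The measure $\bE[\sigma^2\ind_\cE;\lambda-\mu\in dg]$ has a continuous density. Its value $v(\cE)$ at $g=0$ tends to $0$ when $\bP(\cE)\to0$. For the sure event, this value is
\[
v=M\,\bE\big[(\mu-m)\ind_{(\mu>\lambda)}\big].
\]
\end{lemma}

\subsection{Posterior distributions and unobserved rewards}

Let $E_1,\dots,E_n$ be standard exponential variables and let $G$ be as in (D1), all independent. Put $\Theta=\sum_iE_i+G(\R)$. By (D1) and (D2), the posterior law of $\mu$ given $\cF_n$ is represented by
\begin{equation}\label{eq:rep}
(\mu-\lambda)\,\Theta=\sum_{i\le n}E_i(Y_i-\lambda)+\int(x-\lambda)\,dG(x),\qquad\lambda\in\R,
\end{equation}
and $\Theta$ is independent of $\mu$. Consequently
\begin{equation}\label{eq:en}
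e_n(\lambda):=\bE[(\mu-\lambda)^+|\cF_n]=\frac{\bE\big[((\mu-\lambda)\Theta)^+\,|\,\cF_n\big]}{n+M}.
\end{equation}

Large unobserved rewards enter \eqref{eq:rep} through $\Xi=\int x^+dG(x)$. This is the sum of the points of a Poisson process on $(0,\infty)$ with intensity
\[
\nu(dz)=\Big(\int_{x>0}e^{-z/x}\alpha(dx)\Big)\frac{dz}z .
\]
With $q$ as in \eqref{eq:Phi}, Fubini's theorem gives
\[
q(s)=\int_s^\infty z\,\nu(dz),\qquad H(s):=\int(z-s)^+\nu(dz)=s\int_s^\infty\frac{q(y)}{y^2}\,dy .
\]
These formulas explain the definition of $\Phi$. Drawing $n$ times an arm whose apparent gap is $g$ costs $s=ng$. Abandoning it afterwards costs about $TH(s)/n=TgH(s)/s$. The best compromise is $\Phi(Tg)$.

Let $\varphi(t)$ and $\psi(r)$ be the unique non-negative solutions of
\[
\varphi^2=t\,q(\varphi),\qquad \psi=r\,q(\psi).
\]
If $\alpha(0,\infty)=0$, all these functions vanish.

\begin{lemma}\label{lem:Phi}
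The functions $\Phi$, $\varphi$ and $\psi$ are non-decreasing. One has $\varphi\le\Phi\le2\varphi$ and $\Phi(tg)\le\max(1,\sqrt g)\,\Phi(t)$. For $n\ge1$ and $h_n:=\psi(T/n)/n$,
\begin{equation}\label{eq:psi1}
\psi(T/n)=\varphi(Th_n),\qquad \frac Tn\,H(\psi(T/n))=(\Phi-\varphi)(Th_n).
\end{equation}
Let $g>0$. If $ng\ge\varphi(Tg)$, then $\psi(T/n)\le\varphi(Tg)$. In all cases,
\begin{equation}\label{eq:psi2}
\psi(T/n)\ge\varphi(Tg)-\big(ng-\varphi(Tg)\big)^+.
\end{equation}
\end{lemma}

\paragraph{Proof} We may assume $q>0$. Monotonicity is immediate, as $q$ decreases. By differentiation, the infimum in \eqref{eq:Phi} is attained at $\varphi(t)$, so that $\Phi-\varphi=tH(\varphi)/\varphi\le tq(\varphi)/\varphi=\varphi$. For $g\ge1$, replacing $s$ by $s\sqrt g$ in \eqref{eq:Phi} gives $\Phi(tg)\le\sqrt g\,\Phi(t)$. The number $\psi=\psi(T/n)$ satisfies $\psi^2=Th_nq(\psi)$, which yields \eqref{eq:psi1}.

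Now put $\varphi=\varphi(Tg)$, and note that $\psi(Tg/\varphi)=\varphi$. The ratio $\psi(r)/r=q(\psi(r))$ is non-increasing. Hence $\psi(T/n)\ge\varphi$ if $ng\le\varphi$, while $\varphi\ge\psi(T/n)\ge\varphi^2/(ng)\ge2\varphi-ng$ otherwise. \qed

\section{Dir-UCB-H$^+$: an index policy with optimal Bayes risk}\label{sec:main}

\subsection{Algorithm and main result}

\begin{definition}
Let $\eps\in(0,1/2]$ and $n_0=\lceil L\log L\rceil$. The index of an arm that has been drawn $n$ times is $I(n)=+\infty$ if $n<n_0$, and otherwise
\[
I(n)=\bar Y_n+\frac{(1+\eps)J_n+(1+\eps)^2s_n}{n},
\]
where
\[
J_n=\sqrt{2V_n\ell_n}+2B_n\ell_n,\qquad \ell_n=\log\frac Tn+\sqrt L,\qquad s_n=\psi\Big(\frac Tn\Big)+n_0 .
\]
In each round, Dir-UCB-H$^+$ with parameter $\eps$ draws an arm with largest index.
\end{definition}

The term $J_n$ has the form of the bonus of UCB-V \cite{AMS09}. The known range of the rewards is replaced by the observed one, and the exploration rate is essentially that of \cite{Lai87,Kau18}. The prior enters only through $s_n$.

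Let $\Phi_a$ be the function \eqref{eq:Phi} associated with $\alpha_a$, and set
\[
\Psi_T=\frac{\log^2T}2\sum_{a=1}^KM_a\,\bE\big[(\mu_a-m_a)\ind_{(\mu_a=\mu^*)}\big]+\sum_{a=1}^K\bE\big[\Phi_a(T\Delta_a)\big].
\]
Error terms are measured on the scale $\Lambda=\log^2T+\sum_a\Phi_a(T)$. By Lemma~\ref{lem:Phi}, $\Psi_T\le C\Lambda$ and $\Lambda\le C\sqrt T$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass},
\[
\cR^*(T)=\Psi_T+o(\Lambda).
\]
Moreover, the Bayes risk of Dir-UCB-H$^+$ with parameter $\eps$ is at most $\Psi_T+C\eps\Lambda+o(\Lambda)$, where $C$ does not depend on $\eps$.
\end{theorem}

If $\eps$ tends to zero slowly enough with $T$, the Bayes risk of the algorithm is thus $\cR^*(T)+o(\Lambda)$. When the arms have a common base measure, $\Psi_T$ is the right-hand side of \eqref{eq:intro}. It is then of the same order as $\Lambda$, since $\bE[\mu^*]>m$ and $\Phi(Tg)\ge\min(1,\sqrt g)\Phi(T)$. This gives \eqref{eq:intro}.

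\subsection{Light tails versus heavy tails}

\begin{corollary}\label{cor}
Let all arms have base measure $\alpha$, and put $c_K=\frac M2(\bE[\mu^*]-m)$.
\begin{enumerate}
\item $\cR^*(T)\sim c_K\log^2T$ if and only if $\int e^{\gamma x}d\alpha<\infty$ for all $\gamma>0$. Also, $\cR^*(T)=O(\log^2T)$ if and only if this integral is finite for some $\gamma>0$.
\item Suppose that $-\log\alpha(x,\infty)\sim(x/\theta)^\beta$ with $\theta,\beta>0$. Then
\[
\cR^*(T)\sim c_K\log^2T+(K-1)\,c_{\beta,\theta}\log^{1+1/\beta}T,\qquad c_{\beta,\theta}=\frac{\theta\beta}{(1+\beta)^{1+1/\beta}}.
\]
\item Suppose that $\alpha(x,\infty)\sim cx^{-p}$ with $c>0$ and $p>1$. Then
\[
\cR^*(T)\sim\frac{p+1}p\,\big(cp\,\Gamma(p-1)\,T\big)^{\frac1{p+1}}\sum_{a=1}^K\bE\Big[\Delta_a^{\frac1{p+1}}\Big].
\]
\end{enumerate}
\end{corollary}

The constant $c_K$ is half the prior sample size, multiplied by the gain per round from knowing the best arm. For $\alpha=\delta_0+\delta_1$, that is, Bernoulli arms with a uniform prior, it equals $\frac12\frac{K-1}{K+1}$. This is the value computed in the appendix of \cite{Kau18}. In that example the risk hardly depends on $K$, as noted there. This ceases to be true at exponential tails: for $\beta=1$, the coefficient of $\log^2T$ is $c_K+(K-1)\theta/4$.

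By Lemma~\ref{lem:prior}(i), the arms drawn from the prior have exponential moments even in the third case; the lightness of their tails goes back to \cite{DS82}. The polynomial risk is therefore caused by uncertainty about the tails, and not by heavy-tailed rewards.

\subsection{Tail bounds for posterior distributions}

The first bound controls the loss incurred by abandoning an arm at the level of its index.

\begin{lemma}\label{lem:upper}
For $n_0\le n\le T$ and any observations,
\begin{align}
T\,e_n(I(n))&\le(\Phi-\varphi)(Th_n)+2\eps s_n+Ce^{-\sqrt L}J_n,\label{eq:up1}\\
T\,\bE\big[\min\{(\mu-I(n))^+,u\}\,\big|\,\cF_n\big]&\le3un+Ce^{-\sqrt L}J_n.\label{eq:up2}
\end{align}
\end{lemma}

The second bound shows that an arm cannot be abandoned much earlier.

\begin{lemma}\label{lem:lower}
Let $\eta\in(0,1/4)$. The following statements hold almost surely.
\begin{enumerate}
\item For $T$ large enough, $Te_n(\mu+g)\ge L^2/g$ whenever
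\[
T^{-1/2+\eta}\le g\le T^{-\eta}\quad\text{and}\quad0\le n\le\bar n(g):=2(1-\eta)\sigma^2\,\frac{\log(Tg^2)}{g^2}.
\]
\item If the support of $\alpha$ is unbounded above, then $e_n(\lambda)>0$ for all $n$ and $\lambda$. Moreover, for each $g>0$ and all $n$ large enough,
\[
n\,e_n(\mu+g)\ge(1-2\eta)\,H\big((1+2\eta)ng\big).
\]
\end{enumerate}
\end{lemma}

\subsection{Lower bound on the Bayes risk}\label{sec:lb}

Let $\lambda_a=\max_{b\ne a}\mu_b$. This variable is integrable, has a density and is independent of arm $a$. Also $\Delta_a=(\lambda_a-\mu_a)^+$. We denote by $v_a$ the quantity of Lemma~\ref{lem:ties} for arm $a$ and $\lambda=\lambda_a$, so that the first term of $\Psi_T$ is $\frac12L^2\sum_av_a$.

Fix $\eta<1/(2K)$, and put $n_1=\lfloor\eta T\rfloor$ and $T'=(1-K\eta)T$. If the optimal arm $a$ has $N_a<n_1$, then $\sum_{b\neq a}(N_b-n_1)^+\ge T'$. Each of the draws counted in this sum costs at least $\mu_a-\lambda_a$. Hence, for any strategy,
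\[
\sum_a\Delta_aN_a\ge\sum_a\Big[\Delta_a\min(N_a,n_1)+T'(\mu_a-\lambda_a)^+\ind_{(N_a<n_1)}\Big].
\]
Condition on the other arms, their reward sequences and the external randomness. The event $(N_a=n)$ then depends only on the first $n$ rewards of arm $a$. Therefore
\begin{equation}\label{eq:lb}
\cR(T,\cA)\ge\sum_a\bE\Big[\Delta_a\min(N_a,n_1)+T'e_{a,N_a}(\lambda_a)\ind_{(N_a<n_1)}\Big].
\end{equation}
Minimizing over the value of $N_a$ gives $\cR^*(T)\ge\sum_a\bE[U_a(\Delta_a);\Delta_a>0]$, where
\[
U_a(g)=\min\Big\{gn_1,\ \min_{0\le n<n_1}\big(gn+T'e_{a,n}(\mu_a+g)\big)\Big\}.
\]
We bound the contributions of two disjoint ranges of gaps.

\paragraph{Small gaps} By the first part of Lemma~\ref{lem:lower}, almost surely $U_a(g)\ge g\bar n(g)$ for all $g\in[T^{-1/2+\eta},T^{-\eta}]$ once $T$ is large. Let $\cE_t$ be the event that this holds for all $T\ge t$. For fixed $t$, Lemma~\ref{lem:ties} yields
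\begin{align*}
\bE[U_a(\Delta_a);0<\Delta_a\le T^{-\eta}]&\ge2(1-\eta)\big(v_a(\cE_t)-o(1)\big)\int_{T^{-1/2+\eta}}^{T^{-\eta}}\frac{\log(Tg^2)}g\,dg\\
&=(1-\eta)(1-4\eta)\big(v_a(\cE_t)-o(1)\big)\frac{L^2}2 .
\end{align*}
Moreover $v_a(\cE_t)=v_a-v_a(\cE_t^c)\to v_a$ as $t\to\infty$.

\paragraph{Large gaps} If the support of $\alpha_a$ is bounded above, then $q_a$ decays exponentially. In that case $\bE[\Phi_a(T\Delta_a)]=O(L)$, which is negligible. Otherwise, fix $g>0$ and write $s=(1+2\eta)ng$. By the second part of Lemma~\ref{lem:lower}, for all $n$ above a random threshold that does not depend on $T$,
\[
gn+T'e_{a,n}(\mu_a+g)\ge(1-C\eta)\Big(s+Tg\frac{H_a(s)}s\Big)\ge(1-C\eta)\,\Phi_a(Tg).
\]
For the finitely many remaining $n$, the left-hand side is of order $T$. So is $gn_1$, whereas $\Phi_a(Tg)=O(\sqrt T)$. Thus $U_a(g)\ge(1-C\eta)\Phi_a(Tg)$ eventually. Since $\Phi_a(T\Delta_a)\le(1+\sqrt{\Delta_a})\Lambda$, dominated convergence gives
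\[
\bE[U_a(\Delta_a);\Delta_a>T^{-\eta}]\ge(1-C\eta)\,\bE[\Phi_a(T\Delta_a)]-o(\Lambda).
\]

Adding the two contributions and letting $\eta\to0$ shows that $\cR^*(T)\ge\Psi_T-o(\Lambda)$.

\subsection{Analysis of the algorithm}\label{sec:ub}

We now prove the second statement of Theorem~\ref{thm:main}. Together with Section~\ref{sec:lb}, it implies the first. For a single arm, define
\[
\zeta=\min_{n\le T}I(n),\qquad\tau(\lambda)=\min\{n\le T:I(n)<\lambda\},
\]
with $\tau(\lambda)=T$ if $\zeta\ge\lambda$. The function $\tau$ is non-increasing. The largest index is never smaller than $Z=\max_a\zeta_a$, so that
\begin{equation}\label{eq:count}
N_b\le\tau_b(\lambda)\quad\text{for every arm $b$ and every }\lambda\le Z.
\end{equation}

The next two lemmas concern one arm that competes against a level $\lambda$. The first bounds the cost of exploring the arm.

\begin{lemma}\label{lem:explo}
Let $\lambda$ be an integrable random variable with a density, independent of the arm, and let $v$ be as in Lemma~\ref{lem:ties}. Put $g=\lambda-\mu$ and $D=g\,\tau(\mu+(1-\eps)g)$. Then
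\begin{align*}
\bE[D;0<g\le u]&\le\tfrac12vL^2+C\eps\Lambda+o(\Lambda),\\
\bE\big[(D-\varphi(Tg))^+;g>u\big]&\le C\eps\Lambda+o(\Lambda).
\end{align*}
\end{lemma}

The second bounds the cost of abandoning it by mistake. For $\lambda\in\R$, let
\begin{align*}
\Err(\lambda)&=T\,\bE[(\mu-\lambda)^+;\zeta<\lambda],\\
\Err_u(\lambda)&=T\,\bE[\min\{(\mu-\lambda)^+,u\};\zeta<\lambda].
\end{align*}

\begin{lemma}\label{lem:err}
For all $\lambda\in\R$,
\[
\Err(\lambda)\le C\Lambda(1+|\lambda|)^{1/2},\qquad\Err_u(\lambda)\le C\Lambda L^{-2}(1+|\lambda|).
\]
If $\lambda$ is a random variable as in Lemma~\ref{lem:explo}, then
\[
\bE[\Err(\lambda+u^2)]\le\bE\big[(\Phi-\varphi)(T(\lambda-\mu)^+)\big]+C\eps\Lambda+o(\Lambda).
\]
\end{lemma}

We next consider pairs of arms. Let $\chi(g)=(1-\eps)\min(g,u^2)$. For $a\ne b$, when $g=\mu_a-\mu_b>0$, set
\[
F_{ab}=Tg\,\ind_{(\zeta_a<\mu_b+\chi(g))},\qquad X_{ab}=g\,\tau_b\big(\max\{\zeta_a,\mu_b+\chi(g)\}\big).
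\]
Both variables are zero when $g\le0$. They depend on arms $a$ and $b$ only. Finally, let $\cD_{ab}=(g>0,\ \zeta_a<\mu_a-\eps g)$ be the event that the index of the better arm falls noticeably below its mean.

\begin{lemma}\label{lem:dips}
$T\,\bE[g;\cD_{ab},\,g\le u]=o(\Lambda)$ and $\bE[X_{ab};\cD_{ab}]=o(\Lambda)$.
\end{lemma}

If $0<g\le u$ and $F_{ab}>0$, then $\cD_{ab}$ holds. If $g>u$, then $g\le(g-u^2)/(1-u)$. Therefore
\begin{align}
F_{ab}&\le\frac T{1-u}(\mu_a-\mu_b-u^2)^+\ind_{(\zeta_a<\mu_b+u^2)}+Tg\,\ind_{\cD_{ab}}\ind_{(g\le u)},\label{eq:F}\\
X_{ab}&\le g^+\,\tau_b\big(\mu_b+(1-\eps)g\big)+X_{ab}\ind_{\cD_{ab}}.\label{eq:X}
\end{align}
In particular, the three lemmas give $\bE[F_{ab}+X_{ab}]=O(\Lambda)$.

Rank the arms so that $\mu_{(1)}>\dots>\mu_{(K)}$, and let $g_r=\mu_{(r)}-\mu_{(r+1)}$. Let $i$ be the smallest $r<K$ such that $Z\ge\mu_{(r+1)}+\chi(g_r)$, with $i=K$ if there is none. As $\chi$ is $1$-Lipschitz, $Z\ge\mu_{(r)}+\chi(\mu_{(i)}-\mu_{(r)})$ for all $r>i$. Each draw of arm $b$ costs at most $\sum_{r<i}g_r+(\mu_{(i)}-\mu_b)^+$. Using \eqref{eq:count} and the definition of $i$,
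\begin{equation}\label{eq:decomp}
\sum_b\Delta_bN_b\le\sum_{r<i}F_{(r)(r+1)}+\sum_{r>i}X_{(i)(r)}.
\end{equation}

Consider a term $F_{ab}$ or $X_{ab}$ of \eqref{eq:decomp} in which $a$ is not the optimal arm. The rank of $a$ is between $2$ and $i$, so $Z<\mu_a+u^2$. The optimal arm $c$ is thus a third arm with $\mu_c>\mu_a$ and $\zeta_c<\mu_a+u^2$. For every $y>0$,
\[
\sup_\lambda\bP(\mu_c>\lambda,\ \zeta_c<\lambda+u^2)\le\bP(\zeta_c<\mu_c-y)+\sup_\lambda\bP(|\mu_c-\lambda|\le y+u^2).
\]
The first term on the right tends to $0$ by the strong law of large numbers, since $\zeta\ge\inf_{n\ge n_0}\bar Y_n$ and $n_0\to\infty$. By Lemma~\ref{lem:prior}(iii), the left-hand side is therefore $o(1)$. As the arms are independent, all these terms together have expectation at most $o(1)\sum_{a\ne b}\bE[F_{ab}+X_{ab}]=o(\Lambda)$.

The remaining terms sum to at most $F_{(1)(2)}+\sum_{r>1}X_{(1)(r)}$. By \eqref{eq:F}, \eqref{eq:X} and Lemma~\ref{lem:dips}, the Bayes risk is at most
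\[
\sum_a\Big(\frac{\bE[\Err_a(\lambda_a+u^2)]}{1-u}+\bE\big[\Delta_a\,\tau_a(\mu_a+(1-\eps)\Delta_a)\big]\Big)+o(\Lambda).
\]
By Lemmas~\ref{lem:explo} and~\ref{lem:err} with $\lambda=\lambda_a$, the $a$-th summand is at most
\[
\bE[(\Phi_a-\varphi_a)(T\Delta_a)]+\bE[\varphi_a(T\Delta_a)]+\tfrac12v_aL^2+C\eps\Lambda+o(\Lambda).
\]
Summing over $a$ completes the proof of Theorem~\ref{thm:main}. \qed

\section{A replacement for the Lai--Robbins bound}\label{sec:freq}

Lai and Robbins consider strategies whose regret is subpolynomial in every model. If one asks instead for a subpolynomial Bayes risk, a finite and sharp bound reappears. The regret due to a suboptimal arm then depends, to first order, neither on its gap nor on its distribution. For a Gaussian base measure it is of order $\log^{3/2}T$.

\begin{theorem}\label{thm:freq}
Let all arms have a base measure $\alpha$ with finite moments of every order, such that $-\log\alpha(x,\infty)\sim(x/\theta)^\beta$. Put $r_T=c_{\beta,\theta}\log^{1+1/\beta}T$.
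\begin{enumerate}
\item For $\Pi$-almost every $\mathbf P$, the regret of Dir-UCB-H$^+$ with parameter $\eps$ is at most $(1+C\eps+o(1))(K-1)r_T$.
\item If $\cR(T,\cA_T)\le T^{o(1)}$, then for every $\delta\in(0,1)$,
\[
\Pi\big(\mathrm R_{\mathbf P}(T,\cA_T)\le(1-\delta)(K-1)r_T\big)\longrightarrow0 .
\]
\end{enumerate}
\end{theorem}

\paragraph{Proof} We use the following estimates from Appendix~\ref{app:cor}:
\begin{equation}\label{eq:weibull}
-\log q(s)\sim(s/c_{\beta,\theta})^{\beta/(1+\beta)},\qquad\Phi(Tg)\sim r_T\quad\text{for all }g>0.
\end{equation}

By Lemma~\ref{lem:prior}(i), almost surely $\int e^{|x|^k}dP_a<\infty$ for all $k$ and $a$. Jensen's inequality gives $\bE_P[B_T^k]\le\log(T\int e^{|x|^k}dP)$, so that $\bE_P[B_T]\le L^{o(1)}$. Let $b$ be a suboptimal arm. Since $n_0/L\to\infty$, Chernoff's bound shows that the index of the optimal arm falls below $\mu^*-\eps\Delta_b$ with probability $o(1/T)$. If it does not, $N_b\le\tau_b(\mu_b+(1-\eps)\Delta_b)$. The second bound in Lemma~\ref{lem:wald} of Appendix~\ref{app:one} then gives $\Delta_b\bE_{\mathbf P}[N_b]\le(1+C\eps)\Phi(T\Delta_b)+L^{1+o(1)}$. This proves the first statement.

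For the second, note that $H(s)\ge\frac\eta{1+\eta}\,q((1+\eta)s)$. Take $\eta$ small compared with $\delta$. By \eqref{eq:weibull} and the second part of Lemma~\ref{lem:lower}, there is $c>0$ with the following property. Almost surely on $(\Delta_a>0)$, for $T$ large,
\[
Te_{a,n}(\lambda_a)\ge T^c\quad\text{and}\quad n<n_1\qquad\text{whenever }n\Delta_a\le(1-\delta/2)r_T.
\]
By \eqref{eq:lb} and Markov's inequality, $\bP(N_a<n_1,\ Te_{a,N_a}(\lambda_a)\ge T^c)\to0$. Hence $\sum_a\Delta_aN_a\ge(1-\delta/2)(K-1)r_T$ with probability tending to one. The conditional probability of this event given $\mathbf P$ then tends to one in $\Pi$-probability, and the statement follows. \qed

\section{Conclusion}

The minimal Bayes risk of a Dirichlet process bandit splits into a variance term and a tail term, and an explicit index policy attains both. Lai's $\log^2T$ law holds in this infinite-dimensional model exactly when the base measure has a right tail lighter than every exponential. Our results are asymptotic, and the policy uses the horizon and the tail of the base measure. We have not determined the price of not knowing them. The closed forms also rely on the Dirichlet structure, and it remains to be seen whether the same decomposition holds for other nonparametric priors, such as Pitman--Yor processes.

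\appendix

\bigskip\noindent
Appendix~\ref{app:prior} establishes the properties of the prior, and Appendix~\ref{app:post} the posterior tail bounds. Appendix~\ref{app:one} proves the lemmas of Section~\ref{sec:ub}. Appendix~\ref{app:cor} contains the computations behind Corollary~\ref{cor}.

\section{Properties of the prior}\label{app:prior}

By (D3), we may write
\begin{equation}\label{eq:palm}
\mu=\mu'+Wd,\qquad Y_1-\mu=(1-W)d,\qquad d=X-\mu'.
\end{equation}
Here $X\sim\alpha/M$, $W$ has density $M(1-w)^{M-1}$ on $(0,1)$, and $\mu'$ has the law of $\mu$. These three variables are independent, and $\bE|d|<\infty$.

\subsection{Proof of Lemma~\ref{lem:prior}}

(i) Almost surely $P$ charges any given set of positive $\alpha$-measure, so $\sigma>0$. By (D3), $\sigma\le\sum_j\sqrt{w_j}|X_j|$, which is integrable. Almost surely $w_j$ decays geometrically. If $\int|x|^kd\alpha<\infty$, then also $|X_j|^k=o(j)$, so that $\sum_jw_je^{|X_j|^k}<\infty$.

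(ii) The maximum $B_T$ is attained at a fresh draw in (D2), and the expected number of fresh draws is at most $CL$. Thus $\bE[B_T]\le t+CL\,\bE(|X|-t)^+$ for every $t>0$.

(iii) Choose $x_0\in\R$ and $\delta>0$ such that $\alpha$ charges both $(-\infty,x_0-\delta]$ and $[x_0+\delta,\infty)$. One of these half-lines, say $A$, is at distance at least $\delta$ from $\lambda$. Write $\mu=P(A)\mu_A+(1-P(A))\mu_{A^c}$, where $\mu_A$ and $\mu_{A^c}$ are the conditional means. If $|\mu-\lambda|\le y\le\delta/2$, then $|\mu_A-\mu_{A^c}|\ge\delta/2$. Given the conditional means, $P(A)$ must therefore lie in an interval of length at most $4y/\delta$. We conclude by (D1), since Beta distribution functions are H\"older continuous.

(iv) The case $d=0$ in \eqref{eq:palm} contributes nothing. Otherwise $\mu-\lambda=d(W-w_0)$, with $w_0=(\lambda-\mu')/d$. For $y\geq0$,
\begin{align*}
\bE[\kappa(g);g>y]&\le M\,\bE\Big[|d|\int_0^1\min\Big\{\frac1{|w-w_0|},T\Big\}\ind_{(|w-w_0|>y/|d|)}\,dw\Big]\\
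&\le C\,\bE\Big[|d|\big(1+\min\{L,\log^+(|d|/y)\}\big)\Big].
\end{align*}
For $y=0$ this is at most $CL$. For $y=u$ it is $o(L)$, by dominated convergence. \qed

\subsection{Proof of Lemma~\ref{lem:ties}}

Let $f$ have a continuous and compactly supported derivative. Using \eqref{eq:palm} and integrating by parts in $w$,
\begin{align*}
\bE[\sigma^2f'(\mu)]&=\bE\int_0^1M(1-w)^{M+1}d^2f'(\mu'+wd)\,dw\\
&=-M\,\bE[d\,f(\mu')]+(M+1)\,\bE[(Y_1-\mu)f(\mu)]\\
&=M\,\bE[(\mu-m)f(\mu)].
\end{align*}
This identity also expresses the stationarity of the Dirichlet process for the Fleming--Viot diffusion \cite{EK93}. It shows that $\bE[\sigma^2;\mu\in dt]$ has the bounded density $\omega(t)=M\,\bE[(\mu-m)\ind_{(\mu>t)}]$. As $\sigma>0$, $\mu$ has a density.

The measure $\bE[\sigma^2\ind_\cE;\mu\in dt]$ has a density $\omega_\cE\le\omega$. Let $p$ be the density of $\lambda$. The density in the statement is $g\mapsto\int\omega_\cE(t)p(t+g)\,dt$, which is continuous because translations are continuous in $L^1$. For the sure event, its value at $0$ is $\bE[\omega(\lambda)]=v$. When $\bP(\cE)\to0$, one has $\int_{-R}^R\omega_\cE=\bE[\sigma^2\ind_\cE;|\mu|\le R]\to0$ for every $R$. Since $\omega_\cE$ is uniformly bounded and $p$ is integrable, $v(\cE)\to0$. \qed

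\section{Posterior tail bounds}\label{app:post}

In this section, the probabilities and expectations involving $(E_i)$ and $G$ are conditional on the rewards.

\subsection{Proof of Lemma~\ref{lem:upper}}

Write $r=T/n$, $s=s_n$ and $\Upsilon=\sum_iE_i(Y_i-\bar Y_n)+B_nG(\R)$. From \eqref{eq:rep} with $\lambda=\bar Y_n$,
\begin{equation}\label{eq:three}
(\mu-I(n))\Theta\le(\Upsilon-J_n)+\big(\Xi-(1+\eps)s\big)+\big(J_n+(1+\eps)s\big)\Big(1-\frac{(1+\eps)\Theta}n\Big).
\end{equation}

\paragraph{Observed rewards} For $0<\gamma<1/(2B_n)$,
\[
\bE e^{\gamma\Upsilon}\le2^M\exp\Big(\frac{\gamma^2V_n}{2(1-2\gamma B_n)}\Big).
\]
Hence $\bP(\Upsilon>\sqrt{2V_nt}+2B_nt)\le2^Me^{-t}$ for all $t>0$ (see \cite[Section 2.4]{BLM13}). Integrating this tail from $t=\ell_n\ge1$ gives
\begin{equation}\label{eq:obs}
r\,\bE(\Upsilon-J_n)^+\le2^Mre^{-\ell_n}J_n=2^Me^{-\sqrt L}J_n.
\end{equation}

\paragraph{Total mass} Since $n\ge L\log L$, Chernoff's bound gives
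\begin{equation}\label{eq:mass}
\bP\big(\Theta<n/(1+\eps)\big)\le T^{-3}.
\end{equation}

\paragraph{Unobserved rewards} We use a truncation in the manner of \cite{Nag79}. Let $\Xi'$ be obtained from $\Xi$ by replacing each jump $z$ by $\min(z,s)$. Then
\[
\bE[\Xi-\Xi']=H(s)\le H(\psi(r)),\qquad\bP(\Xi\ne\Xi')\le\nu(s,\infty)\le\frac{q(s)}s\le\frac1r .
\]
We claim that
\begin{equation}\label{eq:unobs}
r\,\bP\big(\Xi'>(1+\eps)s\big)\le1,\qquad r\,\bE\big(\Xi'-(1+\eps)s\big)^+\le\eps s .
\end{equation}
If $r\le L$ or $q(0)=0$, this follows from $\bE[\Xi']\le q(0)$ and $s\ge L\log L$. Otherwise take $\gamma=(\log r)/s\le1/\log L$. Then
\[
\log\bE e^{\gamma\Xi'}=\gamma\int_0^se^{\gamma y}\nu(y,\infty)\,dy\le e\gamma q(0)+\gamma\int_{1/\gamma}^se^{\gamma y}\frac{q(y)}y\,dy.
\]
The last integrand is log-convex, since $q$ is a mixture of exponentials. It is at most $\delta:=e\gamma q(0)$ at $y=1/\gamma$, and at most $1$ at $y=s$. Its integral is therefore at most $s\int_0^1\delta^t\,dt\le s/\log(1/\delta)$. As $\delta\to0$ uniformly in $r$, we get $\bE e^{\gamma\Xi'}\le r^{\eps}$. Thus $\bP(\Xi'>(1+\eps)s+y)\le e^{-\gamma y}/r$ for $y\ge0$. This gives \eqref{eq:unobs}, because $1/\gamma\le s/\log L\le\eps s$.

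\paragraph{Conclusion} Take positive parts and expectations in \eqref{eq:three}, and multiply by $r$. With \eqref{eq:en}, \eqref{eq:psi1} and the three estimates above, this gives \eqref{eq:up1}. Outside an event of probability at most $3/r$, one has $\Theta\ge n/(1+\eps)$ and $\Xi\le(1+\eps)s$. In that case $(\mu-I(n))^+\le2(\Upsilon-J_n)^+/n$. With \eqref{eq:obs}, this gives \eqref{eq:up2}. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}

By Lemma~\ref{lem:prior}(i), almost surely
\[
B_n=O(\log n),\qquad V_n\sim n\sigma^2,\qquad S_n=O(\sqrt{n\log\log n}).
\]
We fix such a path, and the implicit constants below may depend on it. Let $x^+_\alpha$ be the supremum of the support of $\alpha$. Almost surely $\mu<x^+_\alpha$. Moreover $e_n(\lambda)>0$ whenever $\lambda<x^+_\alpha$. Indeed, for $\lambda<x<x_\alpha^+$, (D1) and (D2) show that $P([x,\infty))$ is arbitrarily close to one with positive posterior probability.

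\paragraph{First statement} For each fixed $n$, $e_n(\mu+g)$ is bounded away from zero as $g\to0$, while $L^2/g=o(T)$. We may therefore assume that $n$ exceeds a large threshold independent of $T$. Note that $n\le\bar n(g)\le T$.

Let $\lambda=\mu+g$, $a_i=Y_i-\lambda$ and $V=\sum_{i\le n}a_i^2$. Replacing the integral in \eqref{eq:rep} by its mean, Jensen's inequality gives
\[
(n+M)e_n(\lambda)\ge\sqrt n\ \bP\Big(\sum_ia_i(E_i-1)\ge y\Big),
\]
where $y=ng+|S_n|+M|m-\lambda|+\sqrt n$.

Put $\gamma=(y+4\sqrt V)/V$. As $n,T\to\infty$ in the range considered, $V\sim n\sigma^2$ and $\gamma\max_i|a_i|\to0$, uniformly in $g$. Let $\mathbb Q$ be the law under which the $E_i$ are independent exponential variables with means $1+\gamma a_i$. Under $\mathbb Q$, the sum above has mean $y+4\sqrt V$ and variance at most $4V$. The variable $\log(d\mathbb Q/d\bP)$ has mean $(1+o(1))\gamma^2V/2$ and variance $\gamma^2V$. Two applications of Chebyshev's inequality yield
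\[
\bP\Big(\sum_ia_i(E_i-1)\ge y\Big)\ge\frac12\exp\Big(-(1+o(1))\frac{\gamma^2V}2-2\gamma\sqrt V\Big).
\]
Now $\gamma\sqrt V\le(1+o(1))\sqrt n\,g/\sigma+O(\sqrt{\log L})$. Since $n\le\bar n(g)$ and $\log(Tg^2)\ge2\eta L$, the probability is at least $(Tg^2)^{-1+\eta/2}$ for $n$ and $T$ large. Therefore
\[
Te_n(\lambda)\ge\frac{(Tg^2)^{\eta/2}}{2g^2\sqrt{\bar n(g)}}\ge\frac{T^{\eta^2}}{2g\sigma\sqrt{2L}}\ge\frac{L^2}g .
\]

\paragraph{Second statement} Let $\lambda=\mu+g$. Choose $x_0>0$ such that $x-\lambda\ge(1-\eta)x$ for $x>x_0$. Define $\Xi_0$, $\nu_0$ and $H_0$ like $\Xi$, $\nu$ and $H$, using only the part of $G$ carried by $(x_0,\infty)$. The other terms of \eqref{eq:rep} are independent of $\Xi_0$, and their total mean is $-ng+o(n)$. By Jensen's inequality, for $n$ large and $s=(1+2\eta)ng$,
\[
(n+M)e_n(\lambda)\ge(1-\eta)\,\bE(\Xi_0-s)^+\ge(1-\eta)H_0(s).
\]
The last step uses $(\sum_jz_j-s)^+\ge\sum_j(z_j-s)^+$ for non-negative $z_j$. As the support of $\alpha$ is unbounded above, $d\nu_0/d\nu\to1$ at infinity. Hence $H_0(s)\sim H(s)$, which concludes the proof. \qed

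\section{Analysis of Dir-UCB-H$^+$}\label{app:one}

\subsection{A bound on the number of draws}

Fix $P$ and $g>0$, and write $\kappa=\kappa(g)$. Split $Y_i-\mu=\xi_i'+\xi_i''$, where $\xi_i'=(Y_i-\mu)\ind_{(|Y_i-\mu|\le Tg)}$. Then $\bE_P[(\xi_i')^2]\le g\kappa$ and $T\,\bE_P|\xi_i''|\le\kappa$.

Let $N\le T$ be a stopping time, and put $x=g\,\bE_P[N]$ and $Q_N=\sum_{i\le N}(Y_i-\mu)^2$. We apply Doob's inequality and Wald's identity to the centered $\xi_i'$, and the triangle inequality to the centered $\xi_i''$. The same splitting bounds $\sqrt{Q_N}$. This gives
\begin{equation}\label{eq:wald}
\bE_P\max_{n\le N}|S_n|\le2\sqrt{\kappa x}+2\kappa,\qquad\bE_P\sqrt{Q_N}\le\sqrt{\kappa x}+\kappa .
\end{equation}
Kingman's inequality \cite{Kin62} bounds the expected supremum of a random walk with drift $-\delta<0$ and step variance $s^2$ by $s^2/(2\delta)$. With the same splitting,
\begin{equation}\label{eq:kingman}
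\bE_P\max_{0\le n\le T}(-S_n-ng/2)\le3\kappa .
\end{equation}

\begin{lemma}\label{lem:wald}
Let $\ell=\min\{L,\log^+(Tg/\kappa)\}+\sqrt L$ and $\rho=L\,\bE_P[B_T]+n_0(1+g)+\sqrt L\,\kappa$. Uniformly in $P$ and $g$, the quantity $\bE_P\big(g\tau(\mu+g)-\varphi(Tg)\big)^+$ is bounded by each of
\[
2(1+2\eps)^2\kappa\ell+C\varphi(Tg)+C\rho\qquad\text{and}\qquad C\eps\,\varphi(Tg)+C\eps^{-1}L\kappa+C\rho .
\]
\end{lemma}

\paragraph{Proof} Write $\varphi=\varphi(Tg)$ and $n_*=\lceil\max\{n_0,\varphi/g,\kappa/g\}\rceil$, so that $\varphi\le gn_*\le\varphi+C\rho$. If $n_*\ge T$ there is nothing to prove. Otherwise let $N$ be the first $n>n_*$ with $I(n)<\mu+g$, capped at $T$. Then $(g\tau(\mu+g)-\varphi)^+\le gN-\varphi$.

For $n=N-1$, either $n=n_*$ or $I(n)\ge\mu+g$. Moreover $\ell_n\le\ell$, $V_n\le Q_N$, and $\psi(T/n)\le\varphi$ by Lemma~\ref{lem:Phi}. In both cases,
\[
gN\le(1+\eps)^2\varphi+\max_{n\le N}|S_n|+(1+\eps)\sqrt{2\ell Q_N}+C(LB_T+\rho).
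\]
Take expectations and use \eqref{eq:wald}. As $\ell\ge\sqrt L$, for $T$ large,
\[
x\le(1+\eps)^2\varphi+C\rho+w\sqrt x,\qquad w^2=2(1+2\eps)^2\kappa\ell .
\]
The two bounds follow from $w\sqrt x\le(x+w^2)/2$ and $w\sqrt x\le\eps x+w^2/(4\eps)$, respectively. \qed

\medskip
We integrate the first bound over $P$, using Lemma~\ref{lem:prior}(ii), (iv) and $\varphi(Tg)\le(1+g)\Lambda$. For $\lambda\in\R$ and $d=1+|\mu|$, this gives
\begin{equation}\label{eq:crude}
\bE[(\lambda-\mu)^+\tau(\lambda)]\le C\Lambda(1+|\lambda|),\qquad\bE[d\,\tau(\mu+d)]\le C\Lambda .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:explo}}

We apply Lemma~\ref{lem:wald} to the gap $g'=(1-\eps)g$, on the event $(g>0)$. Here $\kappa=\kappa(g')\le2\kappa(g)$. By Lemma~\ref{lem:prior}, the term $\rho$ has expectation $o(L^2)$. Also $\bE[\varphi(Tg^+)]\le C\Lambda$.

For $g>u$, we write
\[
(D-\varphi(Tg))^+\le2\eps\,\varphi(Tg)+2\big(g'\tau(\mu+g')-\varphi(Tg')\big)^+ .
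\]
The second bound of Lemma~\ref{lem:wald} and Lemma~\ref{lem:prior}(iv) give the second statement.

For $0<g\le u$ we use the first bound. The terms in $\varphi$ contribute at most $C\Lambda\,\bP(|g|\le u)=o(\Lambda)$. Put $\Omega=\kappa\min\{L,\log^+(Tg'/\kappa)\}$. It remains to show that
\begin{equation}\label{eq:omega}
\bE[\Omega;0<g\le u]\le\frac{v+o(1)}{4(1-\eps)}\,L^2 .
\end{equation}
If $g\le1/T$, then $\Omega\le Tg\le1$. Otherwise fix $\eta>0$. On $(\sigma^2<\eta)$ we use $\Omega\le L\sigma^2/g'$. On $(\sigma^2\ge\eta)$ we use
\[
\Omega\le\frac{\sigma^2}{g'}\Big(1+\log^+\frac{Tg^2}\eta\Big),
\]
which holds because $x\mapsto x(1+\log^+(Tg'/x))$ is increasing and $\kappa\le\sigma^2/g'$. By Lemma~\ref{lem:ties}, the left-hand side of \eqref{eq:omega} is at most
\[
1+\frac{v(\sigma^2<\eta)+o(1)}{1-\eps}\,L^2+\frac{v+o(1)}{1-\eps}\int_{1/T}^1\Big(1+\log^+\frac{Tg^2}\eta\Big)\frac{dg}g .
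\]
The integral is $L^2/4+O(L)$, and $v(\sigma^2<\eta)\to0$ as $\eta\to0$. This proves \eqref{eq:omega}. \qed

\subsection{Proof of Lemma~\ref{lem:err}}

Fix $\lambda\in\R$ and write $\tau=\tau(\lambda)$. We first show that
\begin{equation}\label{eq:stopped}
\begin{aligned}
\bE[\,|\lambda-\mu|\,\tau;\zeta<\lambda]&\le C\Lambda(1+|\lambda|),\\
\bE[J_\tau;\zeta<\lambda]&\le C\Lambda(1+|\lambda|)^{1/2}.
\end{aligned}
\end{equation}
On $(\mu<\lambda)$, the first bound is \eqref{eq:crude}. For the second, \eqref{eq:wald}, \eqref{eq:crude}, Lemma~\ref{lem:prior} and the Cauchy--Schwarz inequality give
\[
\bE[J_\tau;\mu<\lambda]\le C\sqrt L\Big(\sqrt{L\Lambda(1+|\lambda|)}+L\Big)+CL^2,
\]
which suffices since $L^2\le\Lambda$. On $(\mu>\lambda,\zeta<\lambda)$, put $g=\mu-\lambda$. The inequality $I(\tau)<\lambda$ implies $J_\tau+g\tau/2\le-S_\tau-g\tau/2$. By \eqref{eq:kingman} and Lemma~\ref{lem:prior}(iv), this event contributes at most $CL$ to both expectations. This proves \eqref{eq:stopped}.

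The event $(\zeta<\lambda)=(I(\tau)<\lambda)$ belongs to $\cF_\tau$, so Lemma~\ref{lem:upper} can be applied at time $\tau$.

\paragraph{First bound} By \eqref{eq:up1} and \eqref{eq:stopped},
\begin{equation}\label{eq:errR}
\Err(\lambda)\le\bE[R]+Ce^{-\sqrt L}\Lambda(1+|\lambda|)^{1/2},
\end{equation}
where $R=\big((\Phi-\varphi)(Th_\tau)+2\eps s_\tau\big)\ind_{(\zeta<\lambda)}$. Let $Y^*=\sup_n|\bar Y_n|$. The maximal inequality for reverse martingales gives $\bP(Y^*>t)\le C/t$, so $\bE\sqrt{Y^*}<\infty$. On $(\zeta<\lambda)$,
\begin{equation}\label{eq:h}
(1+\eps)^2h_\tau\le\lambda-\bar Y_\tau\le|\lambda|+Y^*.
\end{equation}
By Lemma~\ref{lem:Phi}, it follows that $R\le C\Lambda(1+|\lambda|+Y^*)^{1/2}$. This proves the first bound.

\paragraph{Second bound} Since $(\Phi-\varphi)(Th_n)\le\psi(T/n)\le s_n$, the two inequalities of Lemma~\ref{lem:upper} give
\[
\Err_u(\lambda)\le\bE[\min\{3u\tau,2s_\tau\};\zeta<\lambda]+Ce^{-\sqrt L}\Lambda(1+|\lambda|).
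\]
If $\tau\le\Lambda/\sqrt u$, the minimum is at most $3\sqrt u\,\Lambda$. Otherwise $\tau\ge\varphi(T)$, so that $s_\tau\le C\Lambda$ by Lemma~\ref{lem:Phi}. By \eqref{eq:stopped} and Markov's inequality,
\[
\bP(\zeta<\lambda,\ \tau>\Lambda/\sqrt u)\le\bP(|\mu-\lambda|\le u^{1/4})+Cu^{1/4}(1+|\lambda|).
\]
We conclude by Lemma~\ref{lem:prior}(iii), as every positive power of $u$ is $o(L^{-2})$.

\paragraph{Third bound} We use \eqref{eq:errR} at the random level $\lambda+u^2$, so that now $\tau=\tau(\lambda+u^2)$. Put $g=\lambda-\mu$ and $\cE=(g>u,\ h_\tau\le g)$.

If $g<0$, then $\zeta\ge\lambda+u^2$ for $T$ large, by the strong law of large numbers. If $g>0$, then by \eqref{eq:h} and the same law, $\zeta<\lambda+u^2$ implies $\cE$ for $T$ large. Thus, almost surely, $R\ind_{\cE^c}=0$ eventually. Dominated convergence gives $\bE[R;\cE^c]=o(\Lambda)$.

On $\cE$ one has $g\tau\le D$, with $D$ as in Lemma~\ref{lem:explo}. By \eqref{eq:psi1} and \eqref{eq:psi2},
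\[
R\le\Phi(Tg)-\varphi(Tg)+(D-\varphi(Tg))^++2\eps\,\varphi(Tg)+n_0 .
\]
The second statement of Lemma~\ref{lem:explo} concludes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:dips}}

On $\cD_{ab}$, every $y\in[(1-\eps)g,(1-\eps/2)g]$ satisfies $\zeta_a<\mu_b+y$ and $g-y\ge\eps g/2$. Therefore
\begin{equation}\label{eq:scales}
g\,\ind_{\cD_{ab}}\le\frac4{\eps^2}\int_{g/2}^{g}(\mu_a-\mu_b-y)^+\,\ind_{(\zeta_a<\mu_b+y)}\,\frac{dy}y\qquad(g>0).
\end{equation}
We use this for $1/T<g\le u$ and condition on arm $b$. By Lemma~\ref{lem:err},
\[
T\,\bE[g;\cD_{ab},g\le u]\le1+\frac4{\eps^2}\int_{1/(2T)}^u\bE[\Err_{a,u}(\mu_b+y)]\,\frac{dy}y\le1+\frac{C\Lambda}{\eps^2L}.
\]
This is the first statement. As $X_{ab}\le Tg$, it also covers the part $g\le u$ of the second. For $g>u$, put $d=1+|\mu_b|$ and distinguish two cases.

\paragraph{Case $\zeta_a\ge\mu_b+d$} On $\cD_{ab}$ one then has $g>1$, hence $\zeta_a<\mu_a-\eps$. Also $g\le(1+|\mu_a|)d$. By independence, the contribution of this case is at most
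\[
\bE[d\,\tau_b(\mu_b+d)]\ \bE[1+|\mu_a|;\zeta_a<\mu_a-\eps].
\]
This is $o(\Lambda)$, by \eqref{eq:crude} and the strong law of large numbers.

\paragraph{Case $\zeta_a<\mu_b+d$} Here $X_{ab}\le g\tau^\circ$, where $\tau^\circ=\tau_b(\mu_b+u^2/2)$ depends on arm $b$ only. We condition on arm $b$. For $g>2d$ we use $g\le2(\mu_a-\mu_b-d)$, and for $u<g\le2d$ we use \eqref{eq:scales}. The conditional expectation of $Tg$ on the event considered is then at most
\[
2\,\Err_a(\mu_b+d)+\frac4{\eps^2}\int_{u/2}^{2d}\Err_a(\mu_b+y)\,\frac{dy}y\le\frac{C}{\eps^2}\,L\Lambda\,d^{2/3}.
\]
By H\"older's inequality and $\tau^\circ\le T$, the contribution of this case is at most $C\eps^{-2}L\Lambda\,(\bE[\tau^\circ]/T)^{1/3}$.

Lemma~\ref{lem:wald}, with $\kappa(u^2/2)\le2\sigma^2/u^2$, gives $\bE[\tau^\circ;\sigma_b\le T^{1/4}]\le T^{1/2+o(1)}$. By Lemma~\ref{lem:prior}(i), $\bP(\sigma_b>T^{1/4})\le CT^{-1/4}$. Hence $\bE[\tau^\circ]/T\le CT^{-1/4}$, and the contribution is $o(\Lambda)$. \qed

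\section{Proof of Corollary~\ref{cor}}\label{app:cor}

Recall that $\sum_a\bE[\Phi(T\Delta_a)]$ is of the same order as $\Phi(T)$. Also $\varphi(T)\le\Phi(T)\le s+Tq(s)/s$ for every $s>0$.

\paragraph{Exponential moments} Suppose that $\int e^{\gamma x}d\alpha<\infty$. Since $\gamma x/2+s/x\ge\sqrt{2\gamma s}$, one has $q(s)=O(e^{-\sqrt{2\gamma s}})$. Taking $s=L^2/(2\gamma)$ gives $\Phi(T)\le L^2/(2\gamma)+o(1)$.

Conversely, suppose that $\Phi(T)\le AL^2$ for all large $T$. With $x=2AL$,
\[
x\,T^{-1/2}\alpha[x,\infty)\le q(AL^2)\le q(\varphi(T))=\frac{\varphi(T)^2}T\le\frac{A^2L^4}T.
\]
Hence $\int e^{\gamma x}d\alpha<\infty$ for all $\gamma<1/(4A)$. Both equivalences follow.

\paragraph{Weibull tails} Integration by parts gives
\begin{equation}\label{eq:qtail}
q(s)=\int_0^\infty(1+s/x)\,e^{-s/x}\,\alpha(x,\infty)\,dx .
\end{equation}
By Laplace's method,
\[
-\log q(s)\sim\min_{x>0}\big\{s/x+(x/\theta)^\beta\big\}=(s/c_{\beta,\theta})^{\beta/(1+\beta)}.
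\]
The equation $\varphi^2=tq(\varphi)$ and the bound $\Phi(t)\le s+tq(s)/s$ then give $\Phi(t)\sim c_{\beta,\theta}\log^{1+1/\beta}t$. This proves \eqref{eq:weibull}. Almost surely, exactly $K-1$ gaps are positive. By dominated convergence, $\sum_a\bE[\Phi(T\Delta_a)]\sim(K-1)\Phi(T)$.

\paragraph{Pareto tails} From \eqref{eq:qtail}, $q(s)\sim cp\,\Gamma(p-1)s^{1-p}$. Therefore
\[
\varphi(t)\sim\big(cp\,\Gamma(p-1)\,t\big)^{1/(p+1)},\qquad\int_s^\infty\frac{q(y)}{y^2}\,dy\sim\frac{q(s)}{ps},
\]
so that $\Phi(t)\sim(1+1/p)\varphi(t)$. Dominated convergence completes the proof. \qed

\end{document}
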